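# A Threshold Theorem for Transformer Training with Finitely Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that the action quantization in the optimal control formulation of Transformer training need not be refined beyond a fixed level. We consider analytic activations and a normalization that is inactive on a fixed cube. There is a threshold, independent of the data, the depth and the accuracy, beyond which every finite net of weights is efficiently universal. That is, by choosing only the order of its blocks, one approximates any analytic orientation-preserving embedding of the sequence space to accuracy $\varepsilon$ with $\mathrm{polylog}(1/\varepsilon)$ layers. The same holds for a nonempty open set of *pairs* of frozen blocks. Consequently, one fixed action set simulates real-weight Transformers with polynomial overhead in depth. It also fits any $K$ sequences with $\delta$-separated inputs at depth $K\,\mathrm{polylog}(K/\delta\varepsilon)$, which is optimal up to the logarithmic factors. Finally, we give a training algorithm that uses $K(K/\delta\varepsilon)^{o(1)}$ operations. These results follow from a Solovay–Kitaev theorem for an infinite-dimensional family of nonlinear maps, which needs no inverses and whose hypothesis is checked at a single accuracy.

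## 1 Introduction

A Transformer (Vaswani et al., 2017) passes a sequence of tokens through a stack of blocks, each consisting of a feed-forward map and a self-attention map. If the layer index is read as time, the weights of a block become a control action shared by all inputs, and training becomes an ensemble control problem.

Akman, Saldi and Yüksel (2026a) turn this view into a training method with a global guarantee. They lift the problem to a measure-valued Markov decision process, make its state and action spaces finite, and apply dynamic programming. Near-optimality is proved by rounding each optimal weight to a $1/m$-net $\mathbb U_m$. Rounding errors can grow geometrically through the layers, so the net must be refined as the accuracy or the depth increases. The authors identify scalability as their main limitation.

This leaves open what the finite-action model itself can do. Suppose that the action set is frozen and only the horizon grows. Does the optimal cost stall above the unquantized optimum? If not, how many layers are needed, and can they be found without exhaustive search?

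In this paper, we answer these questions for every sufficiently fine net, with no arithmetic or symmetry condition on its points. The cost does not stall, the depth overhead is polynomial, and a data set can be fitted in almost linear time.

There are three obstacles. The error of a quantized block is a nonlinear function, so infinitely many coefficients must be cancelled. The inverse of a block is not available. Finally, there is no continuous parameter, such as a step size, with which to make a small correction.

We first shrink the inputs to a small ball, where only finitely many Taylor coefficients matter. We correct those by commutators, using a Fourier argument in place of exact inverses. Repeating these two steps gives very accurate polynomial maps at a very small scale. We then use these maps to cancel the distortion caused by shrinking the inputs and expanding them again.

### 1.1 Related Work

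**Dynamic programming for Transformers.** We use the model of Akman, Saldi and Yüksel (2026a). Their quantization scheme also underlies the generalization bounds of Akman, Saldi and Yüksel (2026b) and the token-prediction study of Akman, Feldman Starosta, Saldi and Yüksel (2026). In these works the quantization error is reduced by refinement.

**Control with finitely many vector fields.** Cuchiero, Larsson and Teichmann (2020) and Agrachev and Sarychev (2022) steer arbitrary ensembles with a few vector fields. Constructive interpolation results are given by Ruiz-Balet and Zuazua (2023) and, for Transformers, by Geshkovski, Rigollet and Ruiz-Balet (2024). Closest to our two-block result, Marcotte and Bruna (2026) prove universal interpolation with two frozen Gaussian attention blocks. They choose the order, signs and durations of the blocks, whereas we choose only the order.

**Finite vocabularies and precision.** Cai (2024) constructs a finite set of flow maps, closed under inversion, whose compositions approximate every orientation-preserving diffeomorphism. That theorem is qualitative and concerns specially chosen maps. Ou, Schenkel and Bölcskei (2024) exchange precision for depth in ReLU networks with weights on a binary grid. Soltanalian (2026) studies quantized residual systems with fixed total time. He obtains an error of order $1/\text{depth}$ relative to a relaxed reachable set, together with a structural floor.

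**Solovay–Kitaev theorems.** The classical theorem gives words of polylogarithmic length in $SU(n)$ (Dawson and Nielsen, 2006). Kuperberg (2015) extends it to perfect Lie groups. Varjú (2013) and Bouland and Giurgică-Tiron (2021) remove the need for inverses in compact groups and in $SL(n,\mathbb C)$. These groups are finite-dimensional. We borrow the commutator recursion. The bilinear estimate with which we avoid inverses is a continuous form of the one behind two-source extractors (Chor and Goldreich, 1988).

**Approximation by shears.** Lemma 14 is a quantitative local version of a theorem of Andersén (1990), and our isotopy argument follows Andersén and Lempert (1992) and Forstnerič and Rosay (1993). Lemma 13 combines the register technique of Ben-Or and Cleve (1992) with Derksen's generation of shears from a quadratic one (see van den Essen, 2000). Rescaling by contractions is a familiar tool for holomorphic pseudo-groups (Loray and Rebelo, 2003).

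### 1.2 Contributions

(i) **A threshold theorem.** If a finite set of holomorphic maps approximates a certain family of quadratic maps to one fixed accuracy, then it approximates all admissible analytic maps by words of polylogarithmic length (Theorem 4).

(ii) **Action sets that pass the threshold.** Every sufficiently fine net of Transformer weights passes. So does a nonempty open set of pairs of blocks (Theorem 8).

(iii) **Training with a fixed action set.** We obtain simulation with polynomial overhead, uniformly over data distributions (Theorem 10). We also obtain interpolation at nearly optimal depth and in almost linear time (Theorem 11).

### 1.3 Conventions and Notation

We write $|x|$ for the maximum norm on $\mathbb C^n$ and give matrices the induced norm. All holomorphic maps are real at real points. Implied constants may depend on $n$ and on the radii in a statement. Exponents written $O(1)$ depend only on $n$.

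| Symbol | Meaning |
|---|---|
| $I$ | the cube $[-1,1]^n$ |
| $B_r$ | the open polydisc of radius $r$ in $\mathbb C^n$ |
| $\Omega_r$ | the $n$-fold product of the open ellipse with semi-axes $\cosh r$, $\sinh r$ |
| $\lVert f\rVert_E$ | the supremum norm on $E$ |
| $f^{[\rho]}$ | the rescaled map $x\mapsto f(\rho x)/\rho$ |
| $[X,Y]$ | the bracket $DY\,X-DX\,Y$ |
| $x_a\mathrel{+}=h$ | the map adding $h(x)$ to coordinate $a$ |

The map $x_a\mathrel{+}=h$ is a *shear* if $h$ does not depend on $x_a$. A list of such maps is executed from left to right.

## 2 The Finite-Action Control Problem

In this section, we recall the dynamics and rewrite open-loop policies as words.

### 2.1 Transformer dynamics and cost functional

A state is a sequence $x=(s^1,\dots,s^N)\in\mathbb R^n$ of $N$ tokens in $\mathbb R^d$, so $n=Nd$. Let $p_1,\dots,p_N$ be the positional encodings and put $\xi^i=(p_i,s^i)$. An action $U=(\mathsf W,\mathsf A,\mathsf b,\mathsf Q,\mathsf K,\mathsf V)$ with $d_1\ge1$ hidden neurons defines the block

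$$
f_U(x)^i=s^i+\mathsf W\sigma(\mathsf A\xi^i+\mathsf b)+\sum_{j=1}^N\frac{e^{\beta\langle \mathsf Q\xi^i,\mathsf K\xi^j\rangle}}{\sum_{j'}e^{\beta\langle \mathsf Q\xi^i,\mathsf K\xi^{j'}\rangle}}\,\mathsf V\xi^j .
$$

A layer applies $f_U$ and then applies a Lipschitz normalization $\mathbf P$ to each token.

**Assumption 1.** We have $n\ge4$, and the $p_i$ are distinct. The activation $\sigma$ is real-analytic and not affine. The map $\mathbf P$ is the identity on $[-8,8]^d$.

For example, $\sigma$ may be tanh, GELU, SiLU or softplus, and $\mathbf P$ may be the projection onto a convex body containing that cube.

For a law $P$ of input–label pairs in $I\times I$, the cost of an input–output map $F$ is

$$
\mathcal V(P,F)=\int \tfrac1N\|F(x)-y\|_2^2\,P(dx,dy).
$$

This is the particle-level form of the position-sensitive Wasserstein cost of Akman, Saldi and Yüksel (2026a).

### 2.2 Open-loop policies as words

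An *alphabet* is a finite set of holomorphic maps $B_8\to\mathbb C^n$. A *word* of length $T$ is a composition of $T$ letters, with no inverses. It is *defined at* $x$ if $x$ and all its successive images lie in $B_8$. Every bound on a word over a set includes the assertion that the word is defined there.

The alphabet of a finite action set $\mathbb A$ consists of those $f_U$, $U\in\mathbb A$, that extend holomorphically to $B_8$. At a real point where a word is defined, $\mathbf P$ is never active. The word therefore equals the output of a Transformer whose weights all lie in $\mathbb A$.

## 3 The Threshold Theorem

In this section, we state the main theorem for a general alphabet and describe the three stages of its proof.

### 3.1 Statement

**Definition 2.** A map $g$ is *admissible* if it is real-analytic near $I$, is injective on $I$, has $\det Dg>0$ on $I$, and satisfies $g(I)\subset(-2,2)^n$. An *analytic family* $(g_u)$ is a family indexed by a compact subset of a Euclidean space and jointly real-analytic near its domain in $(u,x)$.

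For instance, $f_U$ is admissible if the supremum norm and the Lipschitz constant of $f_U-\mathrm{id}$ on $I$ are both less than one.

**Definition 3.** The set $\mathcal G_\theta$ of *gates* consists of the real maps

$$
g(x)=x+g_0+g_1x+g_2(x),\qquad |g_0|\le\tfrac14,\quad |g_1|\le\tfrac14,\quad \|g_2\|_{B_1}\le\theta^{2/3},
$$

where $g_2$ is homogeneous quadratic. An alphabet has property $\mathsf H(\rho,\theta,L)$ if, for every $g\in\mathcal G_\theta$, some word $w$ of length at most $L$ satisfies $\|w^{[\rho]}-g\|_{B_1}\le\theta$.

We fix $\theta_*=\theta_*(n)>0$ small enough for the finitely many conditions imposed on it in the proofs. An alphabet, or an action set, *passes the threshold* if for every $g\in\mathcal G_{\theta_*}$ some word satisfies $\|w^{[4]}-g\|_{B_1}<\theta_*$. By compactness, finitely many words suffice. Hence $\mathsf H(4,\theta_*,L)$ holds for some $L$.

**Theorem 4.** *Let $n\ge4$. There is $\gamma=\gamma(n)$ with the following property. Suppose that an alphabet passes the threshold, and let $(g_u)$ be an analytic family of admissible maps. Then there is $C$ such that, for all $u$ and all $\varepsilon\in(0,1/2)$, some word $w$ of length at most $C\log^\gamma(1/\varepsilon)$ satisfies*
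$$\|w-g_u\|_I\le\varepsilon .$$

*Proof.* See Appendix B.4. ∎

### 3.2 Refinement without inverses

The first stage improves the relative accuracy of the gates while reducing their scale. Let $D$ be the dimension of the space $\mathfrak q$ of real polynomial vector fields of degree at most two.

**Proposition 5.** *If $\theta$ is small in terms of $n$, then $\mathsf H(\rho,\theta,L)$ implies $\mathsf H(\rho\theta^{1/9},\theta^{6/5},(12D+1)L)$.*

*Proof.* See Appendix B.1. ∎

### 3.3 Computation at a small scale

An *elementary shear* is a map $x_a\mathrel{+}=c\,m(x)$, where $c$ is real and $m$ is a monomial of degree at most two in the other variables. A *$k$-program on a set $E$* is a composition of at most $k$ elementary shears with $|c|\le e^k$, such that $E$ and all its successive images lie in $B_{e^k}$.

**Proposition 6.** *Suppose that $\mathsf H(\rho,\theta,L)$ holds, where $\rho\in\{2,4\}$ and $\theta$ is small in terms of $n$. For each $k\ge2$ there are $\zeta>0$ and words $w_{\rm in},w_{\rm out}$ such that:*

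1. *The maps $R_{\rm in}=\zeta^{-1}w_{\rm in}$ and $R_{\rm out}=w_{\rm out}(\zeta\,\cdot)$ are within $8\theta^{7/8}$ of the identity on $B_{0.9\rho}$.*
2. *Every $k$-program on a set $E$ is within $e^{-k}$, on $E$, of $w^{[\zeta]}$ for some word $w$.*

*All these words have length at most $Ck^{O(1)}$, where $C$ depends only on $n,\theta,L$.*

*Proof.* See Appendix B.2. ∎

We move between the two scales with the identities

$$
w_{\rm out}\circ w\circ w_{\rm in}=R_{\rm out}\circ w^{[\zeta]}\circ R_{\rm in},\qquad
(w_{\rm in}\circ w\circ w_{\rm out})^{[\zeta]}=R_{\rm in}\circ w\circ R_{\rm out}. \tag{1}
$$

### 3.4 Return to the unit scale

The distortions $R_{\rm in}$ and $R_{\rm out}$ need not tend to the identity as $k$ grows. They are holomorphic on a fixed domain, however, and this allows us to cancel them at polylogarithmic cost.

**Proposition 7.** *Let $\rho\in\{2,4\}$ and $0<r'<r$, with $\cosh r\le0.8\rho$. Suppose that $\mathsf H(\rho,\theta,L)$ holds with $\theta$ small in terms of $n,r,r'$. Then every holomorphic $g$ with $\|g-\mathrm{id}\|_{\Omega_r}\le\theta^{3/4}$ is within $\varepsilon$, on $\Omega_{r'}$, of a word of length at most $C\log^\gamma(1/\varepsilon)$. Here $\gamma=\gamma(n)$, and $C$ is independent of $g$ and of $\varepsilon\in(0,1/2)$.*

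*Proof.* See Appendix B.3. ∎

This class of maps has metric entropy of order $\log^{n+1}(1/\varepsilon)$ (Kolmogorov and Tikhomirov, 1959). By counting words, Proposition 7 is optimal up to the value of $\gamma$.

## 4 Action Sets That Pass the Threshold

We now verify the hypothesis of Theorem 4 for Transformers.

**Theorem 8.** *Let Assumption 1 hold.*

1. *Let $\mathbb U$ be a compact action space containing a neighborhood of zero. There is $m_0$ such that every finite $1/m_0$-net of $\mathbb U$ passes the threshold.*
2. *If $d_1\ge3d+1$, there is a nonempty open set of pairs $(U^0,U^1)$ for which $\{U^0,U^1\}$ passes the threshold.*

*Proof.* See Appendix C. ∎

The level $m_0$ depends only on the architecture and on $\mathbb U$. Part 2 covers the customary width $d_1=4d$, and the trained model is then a binary string.

**Remark 9.** By part 1, a sufficiently large random sample from any law with full support on $\mathbb U$ passes with high probability. Some condition on the action set is necessary. For example, layers that are all contractions can never separate nearby inputs.

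## 5 Near-Optimal Training with a Fixed Action Set

Throughout this section, Assumption 1 holds and $\mathbb A$ passes the threshold. We enlarge $\gamma=\gamma(n)$ when necessary.

### 5.1 Simulation of real-weight Transformers

**Theorem 10.** *Let $(g_u)$ be an analytic family of one of the following two types.*

1. *Every $g_u$ is admissible.*
2. *The $g_u$ are arbitrary maps $[-1,1]^{n'}\to\mathbb R^{n'}$, where $2n'\le n$. In this case inputs and outputs are padded with zeros.*

*There is $C$ such that, for all $T$, all $u_1,\dots,u_T$ and all $\varepsilon\in(0,1/2)$, some Transformer $w$ with weights in $\mathbb A$ and depth at most*
$$CT\big(T+\log(1/\varepsilon)\big)^\gamma$$
*is within $\varepsilon$ of $F=g_{u_T}\circ\dots\circ g_{u_1}$. This holds at every input whose whole trajectory under $F$ has coordinates in $[-0.9,0.9]$.*

*Proof.* See Appendix D.1. ∎

Type 1 uses no additional width. Type 2 covers analytic Transformers of half the embedding dimension, with arbitrary bounded weights, several heads or causal masks.

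The policy $w$ does not depend on the data. For every law $P$ concentrated on such inputs,
$$|\mathcal V(P,w)-\mathcal V(P,F)|\le5d\varepsilon .$$
Thus dynamic programming over $\mathbb A$ matches these real-weight models at a polynomially longer horizon, whatever the size of the data set.

### 5.2 Interpolation at nearly optimal depth

For the algorithm, we count real arithmetic operations, comparisons, random draws, and evaluations of elementary functions and of $\sigma,\sigma',\sigma''$. The algorithm stores a finite table of words that witness the threshold.

**Theorem 11.** *Let $\delta,\varepsilon\in(0,1/10)$. Let $x^1,\dots,x^K\in I$ have pairwise distances at least $\delta$, and let $y^1,\dots,y^K\in I$ be arbitrary. Put $\Lambda=\log(K/\delta\varepsilon)$. There is $C$, depending only on the architecture and on $\mathbb A$, such that:*

1. *Some Transformer $w$ with weights in $\mathbb A$ and depth at most $CK\Lambda^\gamma$ satisfies $|w(x^l)-y^l|\le\varepsilon$ for all $l$.*
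2. *A randomized algorithm always returns a Transformer with weights in $\mathbb A$ and this accuracy. Its depth and expected number of operations are at most $K\Lambda^{C\log\Lambda}$.*
3. *For any finite action set with $M$ elements, the label tuples that can be fitted to accuracy $\varepsilon$ at depth at most $T$ occupy at most a fraction $\varepsilon^{nK}\sum_{t=0}^TM^t$ of $I^K$.*

*Proof.* See Appendices D.2 and D.3. ∎

The training cost in parts 1 and 2 is at most $d\varepsilon^2$. It is therefore within $d\varepsilon^2$ of the global optimum over all real weights and all depths. By part 3, most labelings require depth of order at least $K\log(1/\varepsilon)$. With a single action they require exponential depth, so the two blocks in Theorem 8 cannot be reduced to one.

## 6 Conclusion

In this paper, we studied Transformer training with a frozen finite action set. Beyond a fixed quantization level, such a set loses only a polynomial factor in depth against the real-weight models of Theorem 10. It also reaches the global optimum of a data set, to any accuracy, at a depth and computational cost almost linear in the number of samples. The hypothesis involves finitely many approximations at one accuracy, which is why it holds for all fine nets and for an open set of pairs of blocks.

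### 6.1 Limitations

*Constants.* The threshold, the exponent $\gamma$ and the constants depend on $n=Nd$, and we give no practical bounds for them. The words are tailored to the exact weights in $\mathbb A$. Only the actions are coarse: hidden states must still be computed with a precision that grows with the depth.

*Algorithms.* The words in Theorem 4 come from an existence argument, and those found in Theorem 11(2) are somewhat longer than those in Theorem 11(1). We do not solve the training problem at a prescribed small depth.

*Architecture.* Assumption 1 excludes ReLU activations and projection onto a sphere in the frozen blocks.

## Appendix A. Auxiliary Results

We use two standard facts without further comment.

- Suppose that each factor of a composition is changed by at most $\theta$, and that the original factors are $\Lambda_j$-Lipschitz near the trajectory. The composition then changes by at most $\theta\sum_i\prod_{j>i}\Lambda_j$, provided the perturbed trajectory stays in those neighborhoods.
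- Let $E'\Subset E$ be convex, and let $h$ be holomorphic with $\|h-\mathrm{id}\|_E$ small. By Cauchy's estimates and the contraction principle, $h-\mathrm{id}$ is $\frac12$-Lipschitz on $E'$. Moreover, $h$ has a holomorphic inverse there, with $\|h^{-1}-\mathrm{id}\|_{E'}\le\|h-\mathrm{id}\|_E$.

The first lemma replaces the intermediate value theorem. The perturbations in it may be discontinuous.

**Lemma 12.** *For each $D$ there is $\eta\in(0,1/(5D))$ with the following property. Let $F_a,G_a:[-1,1]\to\mathbb R^D$, $1\le a\le D$, be Borel maps bounded by $\eta$. Then every $y$ with $|y|\le\eta$ lies in the closure of the range of*
$$
\Psi(s,t)=\sum_{a=1}^D\sum_{j=1}^3\big(s_{aj}t_{aj}e_a+F_a(s_{aj})+G_a(t_{aj})\big),\qquad s_{aj},t_{aj}\in[-1,1].
$$

*Proof.* Take all variables independent and uniform. By Plancherel's theorem, the kernel $e^{i\omega st}$ defines an operator of norm $(2\pi/|\omega|)^{1/2}$ on $L^2(\mathbb R)$. Hence, for Borel functions $\phi,\chi$ of modulus one,
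$$
\big|\mathbb E\,e^{i\omega st}\phi(s)\chi(t)\big|\le(\pi/2|\omega|)^{1/2}.
$$
The characteristic function of $\Psi$ is therefore bounded by the integrable function
$$m(\omega)=\prod_a\min\{1,(\pi/2|\omega_a|)^{3/2}\},$$
whatever $F$ and $G$ are. In particular, $\Psi$ has a continuous density.

When $F=G=0$, the characteristic function is $\prod_a(\mathrm{Si}(\omega_a)/\omega_a)^3>0$, where $\mathrm{Si}$ is the sine integral. The density at zero is then a number $p_0>0$. In general, Fourier inversion shows that the density at $y$ differs from $p_0$ by at most
$$
(2\pi)^{-D}\int\min\{2m(\omega),(6D+1)\eta\|\omega\|_1\}\,d\omega .
$$
This tends to zero with $\eta$, by dominated convergence. For small $\eta$, the point $y$ thus lies in the support of the law of $\Psi$. ∎

**Lemma 13.** *Let $n\ge4$ and $k\ge2$. A real polynomial shear of degree at most $k$, with coefficients bounded by $e^k$, is a $k^{O(1)}$-program on $B_{e^k}$.*

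*Proof.* Consider $x_1\mathrel{+}=h(x_2,\dots,x_n)$, and put $\ell_\beta=x_2+\beta_3x_3+\dots+\beta_nx_n$. As a polynomial in $\beta$, the power $\ell_\beta^j$ has as coefficients positive integer multiples of all the monomials of degree $j$ in $x_2,\dots,x_n$. Lagrange interpolation on $\{0,\dots,j\}^{n-2}$ therefore writes $h$ as a sum of $k^{O(1)}$ terms $c\ell_\beta^j$, with $|c|\le\exp(k^{O(1)})$. We add these terms one at a time. Constant terms are elementary, so let $j\ge1$.

First, linear shears replace $x_2$ by $z=\ell_\beta$. If $\{a,b,e\}=\{1,3,4\}$, the list
$$
x_a\mathrel{-}=z^ix_e,\qquad x_e\mathrel{+}=z^{i'}x_b,\qquad x_a\mathrel{+}=z^ix_e,\qquad x_e\mathrel{-}=z^{i'}x_b
$$
equals $x_a\mathrel{+}=z^{i+i'}x_b$. By halving exponents recursively, we write $x_a\mathrel{+}=z^jx_b$ and its inverse with at most $4j^2$ elementary shears. Next, the list
$$
x_1\mathrel{-}=z^jx_3,\qquad x_3\mathrel{+}=c,\qquad x_1\mathrel{+}=z^jx_3,\qquad x_3\mathrel{-}=c
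$$
equals $x_1\mathrel{+}=cz^j$. Finally, we restore $x_2$.

Between two terms, only $x_1$ has changed, and it is bounded by $\exp(k^{O(1)})$. Within a term, every quadratic operation has the fixed number $z$ as a factor. Each of the $O(k^2)$ operations thus multiplies $1+|x|$ by at most $\exp(k^{O(1)})$. ∎

**Lemma 14.** *Let $n\ge4$ and $0<r'<r$. There are $\epsilon_0,C>0$ with the following property. Let $v$ be holomorphic on $\Omega_r$, with $\det Dv=1$ and $\|v-\mathrm{id}\|_{\Omega_r}\le\epsilon_0$. For every $\lambda\ge2$, the map $v$ is within $e^{-\lambda}$, on $\Omega_{r'}$, of a $C\lambda^{O(1)}$-program on $\Omega_{r'}$.*

*Proof.* We use a Newton iteration. Suppose that $v=\mathrm{id}+X$ has Jacobian one and $\|X\|_{\Omega_s}\le\epsilon$, where $r'\le s\le r$. Put $\ell=\log(1/\epsilon)$, and let $\tilde O$ hide powers of $\ell$. Reducing $s$ by $1/\ell$ moves the boundary by a distance of order $1/\ell$, so Cauchy's estimates cost a factor $\tilde O(1)$.

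The Jacobian condition gives $\operatorname{div}X=\tilde O(\epsilon^2)$ on $\Omega_{s-1/\ell}$. Write $x=(x_1,x')$. For $a\ge2$, put
$$
H_a=\int_0^{x_1}X_a(t,x')\,dt,\qquad \mathcal H_a(H)=(\partial_1H)e_a-(\partial_aH)e_1 .
$$
A direct computation gives
$$
X=X_1(0,x')e_1+\sum_{a\ge2}\mathcal H_a(H_a)+\Big(\int_0^{x_1}\operatorname{div}X(t,x')\,dt\Big)e_1 .
$$
The last term is $\tilde O(\epsilon^2)$.

Expand $H_a$ and $X_1(0,\cdot)$ in products $T_\alpha$ of Chebyshev polynomials. The coefficients are $O(\epsilon e^{-s\|\alpha\|_1})$, and $\|T_\alpha\|_{\Omega_s}\le e^{s\|\alpha\|_1}$. Discarding the terms with $\|\alpha\|_1>\ell^2$ changes the displayed field by $\tilde O(\epsilon^2)$ on $\Omega_{s-2/\ell}$.

The truncation of $X_1(0,\cdot)$ defines a shear. Each retained term of $H_a$ can be written as $\phi(x_1)\chi(x')$, with both factors $O(\sqrt\epsilon)$ on $\Omega_s$. By Taylor's formula, the list
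$$
x_1\mathrel{+}=\chi,\qquad x_a\mathrel{+}=\phi,\qquad x_1\mathrel{-}=\chi,\qquad x_a\mathrel{-}=\phi
$$
equals $\mathrm{id}+\mathcal H_a(\phi\chi)+\tilde O(\epsilon^{3/2})$.

Composing these maps gives a product $u$ of $\tilde O(1)$ shears with $u=v+\tilde O(\epsilon^{3/2})$ on $\Omega_{s-3/\ell}$. The shears and their inverses move points by a total of $\tilde O(\sqrt\epsilon)=o(1/\ell)$. Thus $v\circ u^{-1}$ is defined on $\Omega_{s-4/\ell}$ and has Jacobian one. For small $\epsilon$, it is within $\epsilon^{4/3}$ of the identity there.

Iterate with $\epsilon_j=\epsilon_0^{(4/3)^j}$, and stop at the first $J$ with $\epsilon_J\le e^{-\lambda}$. The total loss in $s$ is at most $16/\log(1/\epsilon_0)$. For small $\epsilon_0$, all domains therefore contain $\Omega_{(r+r')/2}$, and all successive images of $\Omega_{r'}$ stay in that set. It follows that
$$\|v-u_{J-1}\circ\dots\circ u_0\|_{\Omega_{r'}}\le\epsilon_J .$$
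We have used at most $C\lambda^{O(1)}$ shears. Their degrees are at most $\lambda^2$ and their coefficients are $e^{O(\lambda^2)}$. Lemma 13 completes the proof. ∎

Shears preserve volume. The next lemma shows that one imperfect map with nonconstant Jacobian removes this restriction.

**Lemma 15.** *Let $0<r_1<r_2<r_3$ and $\epsilon_0>0$. There is $\eta'>0$ with the following property. Let $0<\tau\le\eta'$, and let $\psi,h$ be holomorphic and within $\eta'\tau$ of $x+\tau x_1^2e_1$ on $\Omega_{r_3}$. Then $h=v_1\circ\psi\circ v_2$ on $\Omega_{r_1}$, where $v_1,v_2$ have Jacobian one and are within $\epsilon_0$ of the identity on $\Omega_{r_2}$.*

*Proof.* We shrink the domain a fixed number of times between $\Omega_{r_3}$ and $\Omega_{r_2}$. By Cauchy's estimates,
$$J_\psi:=(\det D\psi-1)/2\tau=x_1+O(\eta').$$
Define
$$
\alpha'(x)=(J_\psi(x),x_2,\dots,x_n),\qquad
\alpha''(y)=\Big(y_1,\int_0^{y_2}\det D(\alpha'^{-1})(y_1,t,y_3,\dots,y_n)\,dt,\ y_3,\dots,y_n\Big).
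$$
Then $\alpha_\psi=\alpha''\circ\alpha'=\mathrm{id}+O(\eta')$ has Jacobian one and first component $J_\psi$.

Construct $J_h$ and $\alpha_h$ in the same way, and put $v_2=\alpha_\psi^{-1}\circ\alpha_h$. Since $J_\psi\circ v_2=J_h$, the maps $\psi\circ v_2$ and $h$ have the same Jacobian. Hence $v_1=h\circ(\psi\circ v_2)^{-1}$ has Jacobian one. Both $v_1$ and $v_2$ are $\mathrm{id}+O(\eta')$. ∎

**Lemma 16.** *Let $n\ge4$, $a\ne b$, $|c|\le12$, $|t|\le4$ and $0<\nu<1/10$. There is an explicit $\log^{O(1)}(1/\nu)$-program on $[-10,10]^n$ that is within $\nu$ of the step $x_a\mathrel{+}=c\,\mathbf 1\{x_b>t\}$ wherever $|x_b-t|\ge\nu$.*

*Proof.* The polynomial $p(u)=u+u(1-u^2)/100$ is an increasing bijection of $[-1,1]$. Its fixed point $0$ is repelling, and its fixed points $\pm1$ are attracting. For some $j=O(\log(1/\nu))$, its $j$-th iterate is therefore within $\nu/100$ of $\operatorname{sign}u$ whenever $\nu/20\le|u|\le1$.

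By Rouché's theorem on $|u|=3$, the inverse $p^{-1}$ is holomorphic and bounded on $|y|<5/2$. Its Taylor polynomial $q$ of degree $m$ has error $O(0.8^m)$ on $|y|\le2$. Let $\Phi$ be the list
$$
y\mathrel{+}=p(u),\qquad u\mathrel{-}=q(y),\qquad u\mathrel{+}=y,\qquad y\mathrel{-}=u .
$$
Then $\Phi(u,0)=(p(u),0)+O(0.8^m)$. Near $[-1,1]\times\{0\}$, the map $\Phi$ has a Lipschitz constant independent of $m$. We can thus choose $m=O(\log(1/\nu))$ and $\mu=\nu^{O(1)}$ so that, for $|y|\le10\mu$, the first $j$ iterates of $(u,y)$ stay within $\nu/100$ of those of $(u,0)\mapsto(p(u),0)$.

Let $y,z$ be two coordinates other than $x_a,x_b$. Define a map $\Pi$ in three stages: subtract $t$ from $x_b$; multiply $(x_b,y,z)$ by $(1/20,\mu,20/\mu)$; apply $\Phi$ to $(x_b,y)$ a total of $j$ times. The second stage is a product of boundedly many linear shears, because $\operatorname{diag}(s,1/s)$ is a product of six with coefficients $\pm1$, $s$ and $-1/s$.

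The program consists of $\Pi$, then $x_a\mathrel{+}=c(1+x_b)/2$, then $\Pi^{-1}$. As a map, $\Pi$ neither reads nor changes $x_a$, so all other coordinates are restored exactly. Every shear is applied at a point of size $\nu^{-O(1)}$, and Lemma 13 applies. ∎

## Appendix B. Proofs of the Results in Section 3

### B.1 Proof of Proposition 5

We work at scale $\rho$. For $g\in\mathcal G_\theta$, let $w$ be the first suitable word in a fixed enumeration. Put $\hat g=w^{[\rho]}$ and $\mathcal E(g)=\hat g-g$. Then $\mathcal E$ is Borel in $g$, and $\|\mathcal E(g)\|_{B_1}\le\theta$.

Let $Z_1,\dots,Z_D$ be the monomial basis of $\mathfrak q$. Let $\mathrm{jet}(f)\in\mathbb R^D$ list the Taylor coefficients of $f$ at zero up to degree two. By Cauchy's estimates, $|\mathrm{jet}(f)|\le\|f\|_{B_1}$.

**Step 1: Commutators.** Each $Z_a$ equals $[X_a,Y_a]$, where $X_a$ is affine, $Y_a$ is a multiple of a monomial field, and $\|Y_a\|_{B_1}\le1$. Indeed, $[x,Z]=-Z$ for constant $Z$, and $[x,Z]=Z$ for quadratic $Z$. For linear fields, $[e_b,\frac12x_b^2e_c]=x_be_c$.

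Take $\eta$ from Lemma 12 and put $M=2/\eta$. For $s,t\in[-1,1]$, let $\phi_s$ be the flow of $X_a$ at time $M\theta^{1/3}s$, and let $\chi_t=\mathrm{id}+\theta^{2/3}tY_a$. These are gates when $\theta$ is small. Since $\phi_s$ is affine,
$$
\phi_{-s}\circ\chi_t\circ\phi_s=\mathrm{id}+\theta^{2/3}t\,(D\phi_s)^{-1}Y_a\circ\phi_s
=\mathrm{id}+\theta^{2/3}tY_a+M\theta\,st\,Z_a+O(\theta^{4/3}).
$$
Composition with $\chi_{-t}$ removes the term in $Y_a$, up to $O(\theta^{4/3})$.

The four gates are $\mathrm{id}+O(\theta^{1/3})$ in $C^1$. Their errors therefore add, up to $O(\theta^{4/3})$. On $B_{3/4}$ we obtain
$$
\hat\phi_{-s}\circ\hat\chi_t\circ\hat\phi_s\circ\hat\chi_{-t}
=\mathrm{id}+M\theta\big(st\,Z_a+\tilde F_a(s)+\tilde G_a(t)\big)+O(\theta^{4/3}), \tag{2}
$$
where
$$
\tilde F_a(s)=\frac{\mathcal E(\phi_s)+\mathcal E(\phi_{-s})}{M\theta},\qquad
\tilde G_a(t)=\frac{\mathcal E(\chi_t)+\mathcal E(\chi_{-t})}{M\theta}.
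$$
The jets $F_a,G_a$ of these maps are bounded by $\eta$. Each depends on only one of the two parameters.

Let $u$ be the composition of three blocks (2) for each $a$. Then $u=\mathrm{id}+O(\theta)$ on $B_{1/2}$. With $\Psi$ as in Lemma 12,
$$\mathrm{jet}(u-\mathrm{id})=M\theta\,\Psi(s,t)+O(\theta^{4/3}).$$

**Step 2: Correction.** Put $\kappa=\theta^{1/9}$. Let $g\in\mathcal G_{\theta^{6/5}}$, and define $\bar g(x)=\kappa g(x/\kappa)$. Its quadratic part is bounded by $\theta^{4/5-1/9}\le\theta^{2/3}$, so $\bar g\in\mathcal G_\theta$. On $B_{1/2}$,
$$
R:=\hat{\bar g}\circ u-\bar g=\mathcal E(\bar g)+(\mathrm{Id}+g_1)(u-\mathrm{id})+O(\theta^{5/3}).
$$
The vector
$$y=-(M\theta)^{-1}\,\mathrm{jet}\big((\mathrm{Id}+g_1)^{-1}\mathcal E(\bar g)\big)$$
satisfies $|y|\le4/(3M)\le\eta$. By Lemma 12, we can choose the parameters so that $|\Psi(s,t)-y|\le\theta^{1/3}$. Then $\mathrm{jet}(R)=O(\theta^{4/3})$, while $\|R\|_{B_{1/2}}=O(\theta)$.

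**Step 3: Rescaling.** Taylor's formula gives
$$\|R\|_{B_\kappa}=O(\theta^{4/3}+\theta\kappa^3)=O(\theta^{4/3}).$$
At scale $\rho\kappa$, the error is thus $O(\theta^{11/9})$, which is at most $\theta^{6/5}$ for small $\theta$. We have used $12D+1$ words of length at most $L$. ∎

### B.2 Proof of Proposition 6

Put $\theta_j=\theta^{(6/5)^j}$, $\kappa_j=\theta_j^{1/9}$, $\rho_0=\rho$ and $\rho_{j+1}=\kappa_j\rho_j$. Proposition 5 gives $\mathsf H(\rho_j,\theta_j,L_j)$, with $L_j=(12D+1)^jL$.

Let $\Theta=e^{5k^2}$, let $J$ be least with $\theta_J\le\Theta^{-100}$, and set $\zeta=\rho_{J+1}/\rho$. Then $J=O(\log k)$ and $\log(1/\theta_J)\le\max\{\log(1/\theta),600k^2\}$. In particular, $L_J\le Lk^{O(1)}$. The length bounds follow from the constructions below.

**Step 1: Diagonal maps.** Let $\Delta$ be diagonal with entries in $[\mu,1]$, where $\mu\ge\theta_j^{4/5}$. Write it as a product of $t=O(\log(1/\theta_j))$ equal diagonal matrices with entries in $[4/5,1]$. These matrices and their inverses are gates. At scale $\rho_j$, we can therefore approximate $\Delta$ on $B_{0.95}$ within $t\theta_j$. We can approximate $\Delta^{-1}$ on $\Delta B_{0.95}$ within $t\theta_j/\mu$.

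**Step 2: Changing scale.** Apply Step 1 with $\Delta=\kappa_j\mathrm{Id}$, and call the two words $c_j$ and $c_j'$. The maps
$$x\mapsto c_j(\rho_jx)/\rho_{j+1},\qquad x\mapsto c'_j(\rho_{j+1}x)/\rho_j$$
are within $t\theta_j^{8/9}\le\theta_j^{7/8}$ of the identity on $B_{0.95}$. Put $w_{\rm in}=c_J\circ\dots\circ c_0$ and $w_{\rm out}=c'_0\circ\dots\circ c'_J$. Since $\sum_j\theta_j^{7/8}\le2\theta^{7/8}$ and $\rho\le4$, part 1 follows.

**Step 3: Elementary shears.** Consider $x_a\mathrel{+}=c\,m(x)$ on $B_\Theta$ at scale $\zeta$, with $|c|\le\Theta$. Put $\omega=\zeta/\rho_J=\kappa_J/\rho$. At scale $\rho_J$, this is an elementary shear $S$ with coefficient at most $\Theta/\omega$. It maps $B_{\omega\Theta}$ into $B_{2\omega\Theta^3}\subset B_{1/2}$.

Let $\Delta$ multiply coordinate $a$ by $\mu=\theta_J^{4/5}$ and fix the others. The shear $\Delta S\Delta^{-1}$ has coefficient at most
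$$4\theta_J^{4/5-1/100-1/9}\le\theta_J^{2/3},$$
so it is a gate. We approximate the three factors of $S=\Delta^{-1}\circ(\Delta S\Delta^{-1})\circ\Delta$, using Step 1 for the outer two. The error is $O(t\theta_J^{1/5})$. At scale $\zeta$, it is $O(t\theta_J^{1/5-1/9})\le1/\Theta$.

**Step 4: Programs.** Each shear in a $k$-program is $e^{3k}$-Lipschitz on $B_{e^k+1}$. Replacing each by its word gives a total error of at most $ke^{3k^2}/\Theta\le e^{-k}$. ∎

### B.3 Proof of Proposition 7

Choose $r'<r_1<r_2<r_3<r$, and put $\lambda=\log(1/\varepsilon)+C_0$ for a large constant $C_0$. Lemma 14, for the radii $r_1<r_2$, provides $\epsilon_0$ and a program size $k=C\lambda^{O(1)}\ge\lambda$. This size does not depend on the map being approximated. We may therefore apply Proposition 6 with this $k$ before defining the maps below.

Let $\tau=\theta^{2/3}/\rho$. By $\mathsf H(\rho,\theta,L)$, there are words $w_\pm$ within $\rho\theta$ of $x\pm\tau x_1^2e_1$ on $B_\rho$. Define
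$$
\psi=R_{\rm in}\circ w_+\circ R_{\rm out},\qquad
h=R_{\rm out}^{-1}\circ w_-^{-1}\circ g\circ R_{\rm in}^{-1}.
$$
The inverses here are holomorphic maps used only in the analysis. On $\Omega_{r_3}$, both $\psi$ and $h$ are within $O(\theta^{3/4})=o(\tau)$ of $x+\tau x_1^2e_1$, uniformly in $k$.

For small $\theta$, Lemma 15 gives $h=v_1\circ\psi\circ v_2$ on $\Omega_{r_1}$. By Lemma 14 and Proposition 6, there are words $w_1,w_2$ with $\|w_i^{[\zeta]}-v_i\|_{\Omega_{r_1}}\le2e^{-\lambda}$. By (1),
$$
w_-\circ w_{\rm out}\circ w_1\circ w_{\rm in}\circ w_+\circ w_{\rm out}\circ w_2\circ w_{\rm in}
=w_-\circ R_{\rm out}\circ w_1^{[\zeta]}\circ\psi\circ w_2^{[\zeta]}\circ R_{\rm in}.
$$
If each $w_i^{[\zeta]}$ is replaced by $v_i$, the right side becomes $g$. All factors are close to the identity, so trajectories from $\Omega_{r'}$ stay in a fixed compact subset of $\Omega_{r_1}$. The error is therefore $O(e^{-\lambda})\le\varepsilon$, and the length is at most $C\lambda^{O(1)}$. ∎

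### B.4 Proof of Theorem 4

We have $B_2\subset\Omega_{1.5}$ and $\Omega_{1.8}\subset B_{3.2}$. Proposition 7 with $(\rho,r',r)=(4,1.5,1.8)$ gives the following statement.

$(\ast)$ *Every holomorphic map within $\theta_*^{3/4}$ of the identity on $B_{3.2}$ is a uniform limit of words on $B_2$, with lengths depending only on the accuracy.*

**Step 1: Gates of arbitrary accuracy.** We claim that $\mathsf H(2,\theta,L)$ holds for every sufficiently small $\theta$, with $L$ depending on $\theta$.

Let $g\in\mathcal G_\theta$ and $G(x)=2g(x/2)$. If $2\theta^{2/3}\le\theta_*^{2/3}$, then $G^{[4]}\in\mathcal G_{\theta_*}$. Hence a word $w$ of bounded length satisfies $\|w-G\|_{B_4}\le4\theta_*$. The map $w-\mathrm{id}$ is $\frac12$-Lipschitz on $B_{3.5}$. By the contraction principle, $G=w\circ h$ on $B_{3.2}$ for a holomorphic $h$ with $|h-\mathrm{id}|\le8\theta_*$. Applying $(\ast)$ to $h$ proves the claim.

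**Step 2: Approximation without a rate.** Call an admissible map *attainable* if it is a uniform limit of words on some $\Omega_r$. Let $(G_t)_{t\in[0,1]}$ be an analytic family of admissible maps with $G_0$ attainable. We show that $G_1$ is attainable.

The formula $X(t,G_t(x))=\partial_tG_t(x)$ defines a holomorphic field near the compact set
$$\Gamma=\{(t,G_t(x)):t\in[0,1],\ x\in I\}\subset\mathbb R^{n+1}.$$
A compact subset of $\mathbb R^{n+1}$ is polynomially convex, so it has a basis of polynomially convex compact neighborhoods in $\mathbb C^{n+1}$. The Oka–Weil theorem states that a function holomorphic near such a neighborhood is a uniform limit of polynomials on it. After symmetrization, we obtain real polynomial fields $P_j\to X$ on a fixed complex neighborhood of $\Gamma$.

Choose $r$ so small that the points $(t,G_t(x))$, $x\in\overline{\Omega_r}$, lie in the interior of this neighborhood, with $G_t(x)\in B_2$. Start Euler's scheme for $P_j$ from $G_0$, with step $1/m$. By Grönwall's inequality, its endpoint converges to $G_1$ on $\Omega_r$ as first $m\to\infty$ and then $j\to\infty$. For large $m$, statement $(\ast)$ applies to every Euler step. Thus $G_1$ is attainable.

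Now let $g$ be admissible, and let $M$ be large. We join the identity to $g$ by the following paths of admissible maps.

1. Contract $x$ to $x/M$.
2. Pass to $Dg(0)x/M$ along a piecewise affine path of matrices with positive determinant.
3. Pass to $g/M$ along $M^{-1}\big(tg(0)+(g(tx)-g(0))/t\big)$, which is also analytic at $t=0$.
4. Dilate $g/M$ to $g$.

The identity is the empty word, so $g$ is attainable.

**Step 3: The rate.** Fix an index $u_0$. Choose $r$ with $\cosh r\le1.6$ such that, on $\Omega_{2r}$, the map $g_{u_0}$ is biholomorphic and a uniform limit of words, and $g_u\to g_{u_0}$ uniformly as $u\to u_0$.

By Step 1, $\mathsf H(2,\theta,L)$ holds with $\theta$ small enough for Proposition 7 with radii $r/2<r$. Fix a word $w$ sufficiently close to $g_{u_0}$. For all $u$ near $u_0$, we have $g_u=w\circ h_u$ with $\|h_u-\mathrm{id}\|_{\Omega_r}\le\theta^{3/4}$.

Approximate $h_u$ by Proposition 7 and compose with the fixed Lipschitz map $w$. This proves the theorem near $u_0$. Finitely many such neighborhoods cover the index set. ∎

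## Appendix C. Proof of the Result in Section 4

Index the coordinates by $a=(i,c)$, where $i\le N$ and $c\le d$. Since the $p_i$ are distinct, we can choose a vector $\omega$ and numbers $\lambda_c$ such that the values $\lambda_a=\langle\omega,p_i\rangle+\lambda_c$ are distinct and lie in $(1,3/2)$. Define
$$
X(x)=Mx,\quad M=\operatorname{diag}(\lambda_a)+\tfrac1{4n}\mathbf 1\mathbf 1^\top,\qquad
Z=\mathbf 1+Z',\quad Z'=\sum_ax_a^2e_a .
$$

**Step 1: The Lie algebra $\mathfrak g$ generated by $X,Z$ contains $\mathfrak q$.** The matrix $M$ is symmetric, with spectrum in $(1,2)$. On constant fields, $[X,\cdot]$ acts as $-M$ and has negative eigenvalues. On quadratic fields, its eigenvalues are $\mu+\mu'-\mu''>0$, where $\mu,\mu',\mu''$ are eigenvalues of $M$. A polynomial in $[X,\cdot]$ thus separates the two parts of $Z$, so $\mathbf 1,Z'\in\mathfrak g$.

The span of the vectors $M^j\mathbf 1$ contains $\mathbf 1$ and is invariant under $\operatorname{diag}(\lambda_a)$. By Vandermonde's determinant, it is $\mathbb R^n$. Hence $\mathfrak g$ contains every $e_a$, and also
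$$[e_a,Z']=2x_ae_a,\qquad [x_ae_a,Z']=x_a^2e_a .$$

The fields $x_be_a$, $b\ne a$, are joint eigenvectors for brackets with the diagonal fields, with distinct nonzero weights. Each occurs in $X$, so each lies in $\mathfrak g$. For distinct $a,b,e$, the remaining monomials come from
$$
[x_be_a,x_a^2e_a]=2x_ax_be_a,\qquad [x_ae_b,x_a^2e_a]=-x_a^2e_b,\qquad [x_ee_a,x_a^2e_b]=2x_ax_ee_b .
$$

**Step 2: Gates from flows.** For $g\in\mathcal G_{\theta_*}$, write
$$
4g(x/4)=\big(\mathrm{id}+4g_0+g_1\big)\circ(\mathrm{id}+q)(x),\qquad q=\tfrac14(\mathrm{Id}+g_1)^{-1}g_2 .
$$
On $\overline{B_4}$, the map $\mathrm{id}+q$ is within $O(\theta_*^{4/3})$ of the time-one flow of $q$, which stays in $B_5$. The path $x+t(4g_0+g_1x)$ is the flow of a time-dependent affine field and keeps $B_5$ in $B_{7.25}$.

Approximate that field by one that is piecewise constant in time. Then apply the product formulas for sums and brackets of vector fields (see Forstnerič, 2017, Section 4.8). These approximate a flow in $\mathfrak g$ by compositions of flows of $\pm X,\pm Z$, uniformly along compact families of trajectories.

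By compactness of $\mathcal G_{\theta_*}$, we obtain a *finite* list of such compositions with two properties. Their trajectories from $\overline{B_4}$ stay in a compact subset of $B_8$. Every map $4g(\cdot/4)$ is within $3\theta_*$ of a member of the list on $\overline{B_4}$. An alphabet therefore passes the threshold if its words approximate each member within $\theta_*/2$.

**Step 3: Products from neurons.** Since $\sigma$ is analytic and not affine, there are arbitrarily small $b_0$ with $\sigma(b_0)\sigma''(b_0)\ne0$. For affine functions $u,v$ of $\xi=(p,s)$,
$$
\frac{\sigma(b_0+\epsilon u+\epsilon v)-\sigma(b_0+\epsilon u)-\sigma(b_0+\epsilon v)+\sigma(b_0)}{\epsilon^2\sigma''(b_0)}\longrightarrow uv \tag{3}
$$
as $\epsilon\to0$, uniformly on bounded complex sets. Constants are multiples of the neuron $\sigma(b_0)$. Multiples of the field $\mathbf 1\mathbf 1^\top x$ are realized exactly by attention with $\mathsf Q=\mathsf K=0$.

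Near any weights used below, $f_U$ is holomorphic on a neighborhood of $\overline{B_8}$ and depends continuously on $U$ in the supremum norm. This is because the arguments of $\sigma$ stay near $b_0$ or $0$, and the softmax denominators stay near $N$.

**Step 4: Nets.** By (3), each of $\pm X,\pm Z$ is a uniform limit on $\overline{B_8}$ of linear combinations of an attention field and single-neuron fields with small $\mathsf A,\mathsf b$. For each such field $F$ and small $h$ of either sign, $\mathrm{id}+hF$ is a block with weights in the interior of $\mathbb U$.

The split Euler scheme thus approximates each member of the list within $\theta_*/4$, using finitely many such blocks. By continuity, the error stays below $\theta_*/2$ if each of their weights is moved by at most some $1/m_0$. This proves part 1.

**Step 5: Two blocks.** Put
$$f_0(x)=-x-hX(x),\qquad f_1(x)=-x+hX(x)-hZ(x).$$
Since $X$ is odd and $Z$ is even, up to $O(h^2)$ we have
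$$
f_0\circ f_0=\mathrm{id}+2hX,\quad f_1\circ f_1=\mathrm{id}-2hX,\quad f_0\circ f_1=\mathrm{id}+hZ,\quad f_1\circ f_0=\mathrm{id}-hZ .
$$
In each case the intermediate point is $-x+O(h)$. For small $h$, words in $f_0,f_1$ therefore approximate the list within $\theta_*/4$, with trajectories in a compact subset of $B_8$. Fix such an $h$. Every pair sufficiently close to $(f_0,f_1)$ on $B_8$ passes the threshold.

Apart from its attention term, coordinate $(i,c)$ of $f_1-\mathrm{id}$ is
$$x_{ic}(-2+h\lambda_{ic}-hx_{ic})-h .$$
This is a constant plus a product of two affine functions of $\xi^i$, and these functions do not depend on $i$. The same holds for $f_0$. By (3), three neurons for each $c$ and one constant neuron approximate each block arbitrarily well. Continuity in the weights gives an open set of pairs, which proves part 2. ∎

## Appendix D. Proofs of the Results in Section 5

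### D.1 Proof of Theorem 10

For type 1, let $\Lambda_0\ge2$ be a common Lipschitz constant of the $g_u$ on $I$. By Theorem 4, replace each layer by a word with error $\varepsilon\Lambda_0^{-T}/10$. The accumulated error never exceeds $\varepsilon/10$, so the simulated states stay in $I$. Each word has length $O((T+\log(1/\varepsilon))^\gamma)$.

For type 2, split the coordinates as $(x,y,z)$ with $x,y\in\mathbb R^{n'}$. Choose $M_0\ge1$ bounding all the $g_u$, and define
$$
G_u(x,y,z)=\big(g_u(x)/M_0+y/2,\,-x/2,\,z/2\big),\qquad S(x,y,z)=(x,y/2,z/2).
$$
Both maps are admissible; in particular, $\det DG_u=2^{-n}$. Multiplication of $x$ by $M_0$ is a product $R$ of boundedly many admissible diagonal maps.

The map $R\circ S^j\circ G_u$ sends $(x,0,0)$ to $(g_u(x),-2^{-j-1}x,0)$. Since $S$ is $1$-Lipschitz, the Lipschitz constant of this composition is bounded independently of $j$. Take $j=O(T+\log(1/\varepsilon))$ sufficiently large, and approximate every factor within $2^{-j}$. The preceding error estimate applies, and the exponent increases by one. ∎

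### D.2 Proof of Theorem 11, parts 1 and 3

Put $\delta'=\delta\varepsilon/(8nK^2)$ and $\nu=\delta'/(100nK)$, so that $\log(1/\nu)=O(\Lambda)$. Apply Proposition 6 with $\rho=4$ and $\theta=\theta_*$. Choose $k=\Lambda^{O(1)}$ large enough for Lemma 16 and for $e^{-k}\le\nu$. Define
$$\tilde x^l=R_{\rm in}(x^l),\qquad \tilde y^l=R_{\rm out}^{-1}(y^l).$$
These points lie in $[-1.1,1.1]^n$, and the $\tilde x^l$ are $\delta/2$-separated.

**Step 1: Separating one coordinate.** Apply $x_1\mathrel{+}=\beta\cdot x'$ to the $\tilde x^l$, where $\beta$ is uniform in $[-1/n,1/n]^{n-1}$. Let $v=(v_1,v')$ be the difference of two of the points before this shear.

If $|v'|<\delta/4$, then $|v_1+\beta\cdot v'|\ge\delta/4$. Otherwise, $|v_1+\beta\cdot v'|<\delta'$ has probability at most $4n\delta'/\delta$. Thus, with probability at least $1/2$, all first coordinates become $\delta'$-separated.

Sort the targets $\tilde y^l$ by first coordinate, and add $i\delta'$ to the first coordinate of the $i$-th. These coordinates are then $\delta'$-separated, and no target has moved by more than $\varepsilon/32$. All points lie in $[-3,3]^n$.

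**Step 2: Exact interpolation by steps.** Suppose that coordinate $b$ of the current points is $\delta'$-separated. We can add arbitrary increments $c_l\in[-6,6]$ to their coordinate $a\ne b$ as follows. Order the points by coordinate $b$, put $c_0=0$, and apply
$$x_a\mathrel{+}=(c_l-c_{l-1})\mathbf 1\{x_b>t_l\},\qquad l=1,\dots,K .$$
Here $t_l$ lies $\delta'/2$ below coordinate $b$ of the $l$-th point. The partial sums telescope, so the points stay in $[-9,9]^n$.

We use this procedure $n+1$ times.

1. Reading coordinate 1, set coordinate 2 to $\tilde y_1^l$.
2. Reading coordinate 2, set coordinate 1 to $\tilde y_1^l$.
3. Reading coordinate 1, set each coordinate $a\ge2$ to $\tilde y_a^l$.

All points are now at their targets.

**Step 3: Errors.** Replace the linear shear and the $(n+1)K$ steps by words at scale $\zeta$, using Lemma 16 and Proposition 6. Each replacement has error at most $2\nu$ at points lying at least $\nu$ from its threshold.

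Within distance $\delta'/4$ of a current exact point, each exact step is a translation. The errors therefore add without amplification, to at most $4nK\nu=\delta'/25$. By induction, the approximate points stay in these neighborhoods.

Place $w_{\rm in}$ before the resulting word and $w_{\rm out}$ after it. By (1), and since $R_{\rm out}$ is $2$-Lipschitz on $B_3$, the final error is at most
$$2(\varepsilon/32+\delta'/25)<\varepsilon/2 .$$
The length is at most $CKk^{O(1)}$, which proves part 1.

For part 3, a given stack determines all $K$ outputs. The label tuples within $\varepsilon$ of these outputs occupy at most a fraction $\varepsilon^{nK}$ of $I^K$. There are $\sum_{t=0}^TM^t$ stacks of depth at most $T$. ∎

### D.3 Proof of Theorem 11, part 2

The only nonconstructive ingredient in part 1 is Lemma 12. We replace it by a choice of signs and compute the words for gates recursively.

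At level zero, we round the gate to a fixed grid and read its word from the stored table. This is possible because the threshold inequality is strict and $\mathcal G_{\theta_*}$ is compact.

To pass from accuracy $\theta$ to $\theta^{6/5}$, put $m=\lceil\log_2(1/\theta)\rceil$. For each $a$, use $2m$ blocks (2) with $t=1$. Prescribe $|s|=1$ for $m$ of them, and $|s|=2^{-1},\dots,2^{-m}$ for the others.

The function $F_a$ is even. The sum $y'$ of all the terms $F_a(s)+G_a(1)$ is therefore independent of the signs of the parameters $s$. With $y$ as in Appendix B.1,
$$|y-y'|\le(4Dm+1)\eta\le m .$$
Signed sums of the prescribed magnitudes approximate every point of $[-m,m]$ within $2^{-m}$, and greedy choice finds the signs. We can thus match each coordinate of $y-y'$ within $\theta$.

The error estimates in Appendix B.1 grow by a factor $O(m)$. This is harmless, since $O(m\theta^{11/9})\le\theta^{6/5}$ for small $\theta$.

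A call at one level makes $O(m)$ calls at the preceding level. It computes the jets of the returned words by the chain rule, in time proportional to their length. There are $O(\log k)$ levels, each with $m=O(k^2)$. A gate at the last level therefore costs $k^{O(\log k)}$ in both length and operations.

The programs of Lemmas 13 and 16 are explicit and take $k^{O(1)}$ operations each to construct. We compute $\tilde x^l$ by evaluating $w_{\rm in}$. We compute $\tilde y^l$ within $\varepsilon/10$ by $O(\Lambda)$ iterations of $z\mapsto z+y^l-R_{\rm out}(z)$, and the slack in Step 3 of Appendix D.2 absorbs this error. A choice of $\beta$ is checked by sorting, and at most two trials are needed on average. Since $k=\Lambda^{O(1)}$, the total cost is at most $K\Lambda^{C\log\Lambda}$. ∎
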